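# Portfolio Management with the Fewest Statistics: A Memory Bound for Stable Robbins–Monro Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor holds $d+1$ assets whose returns are independent over time, identically distributed and finite-valued. The log-optimal portfolio is interior and unknown. Flåm's replicator rule learns it while storing $d$ numbers. This paper determines how many numbers are needed to learn it at the best rate, among Robbins–Monro rules that use prescribed vanishing gains and converge to a nonrandom, smooth, linearly stable rest point. The answer is $2d$. Averaging Flåm's rule takes $2d$ numbers and loses asymptotically $\frac d2\log T$ in expected log-wealth. If no nonzero quadratic form vanishes on the possible returns, each rule with fewer numbers has a larger coefficient in almost every market. On an explicit set of $2d+1$ return vectors, and for gains that keep fixed time scales, that coefficient is even unbounded across markets. Within this class, Polyak–Ruppert averaging therefore uses the least possible memory.

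*Keywords:* log-optimal portfolio, replicator dynamics, stochastic approximation, averaging, asymptotic efficiency, memory.

*JEL Classification:* C13, C61, G11.

## 1. Introduction

Picture an investor who wants the fastest growth that $d+1$ assets allow, does not know the law of their returns, and dislikes bookkeeping. Flåm [4] offers him the rule

$$q^a_{t+1}=q^a_t+s_tq^a_t\left[X^a_{t+1}/\langle q_t,X_{t+1}\rangle-1\right],\tag{1}$$

where $q_t$ lists his proportions, $X_{t+1}$ lists the gross returns, and $s_t$ is a step size. The rule finds the log-optimal portfolio although it stores only $d$ numbers.

Equal growth rates can, however, conceal very unequal fortunes. Let $R_T$ be the expected log-wealth lost by time $T$ against an investor who knows the law. A universal portfolio keeps $R_T\le\frac d2\log T+O(1)$, but it consults the whole history [2]. *How many numbers must one carry from each period to the next in order to match that coefficient?*

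The digits of a single real number can hold any history, so the question needs a class of rules. I take a standard one: stochastic approximation with prescribed vanishing gains, converging to a nonrandom, smooth, linearly stable rest point. The stored numbers may estimate anything and may move on any number of time scales. For such rules, in finite-state markets with independent, identically distributed returns and an interior optimum, three things are proved.

- With $2d$ numbers, $R_T/\log T\to d/2$ in every market. It suffices to run (1) on paper and hold its running average (Proposition 2.2).
- With fewer than $2d$ numbers, $\limsup R_T/\log T>d/2$ in almost every market, provided no nonzero quadratic form vanishes on the possible returns. This covers matrix gains with arbitrary time pattern (Theorem 4.1).
- If the gains keep fixed time scales, as power-law step sizes do, one missing number already destroys every uniform bound. On an explicit set of $2d+1$ return vectors, $\liminf R_T/\log T$ is then unbounded across markets (Theorem 4.2).

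The first statement applies the averaging principle of Ruppert [15] and Polyak and Juditsky [14]. The lower bounds are the contribution.

Several lines of work are related. Rule (1) is also known as predictive recursion [10] and as Soft-Bayes [13]. Efficient recursions have been built by estimating a Hessian [3] and by using two time scales [8], [11], [14]. Regret $O(d\log T)$ has recently been obtained with memory independent of $T$ [12]. These are upper bounds on memory. The lower bounds I know either count bits or states [16], [17], or count the coordinates needed to reproduce a prescribed computation [7], [9]. I know of none that gives the state dimension needed for asymptotic efficiency.

The proofs borrow three ideas. Estimating equations have affine level sets, as used in the theory of elicitation [5]. Variance bounds sensitivity, as in the Chapman–Robbins inequality [1]. The rank of a response bounds the state dimension, as in linear realization theory [6].

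Section 2 defines the rules and treats averaging. Section 3 studies how a rule responds to a change of market. Section 4 proves the lower bounds.

## 2. The Setting and the Investment Rules

The assets are $a=0,\dots,d$, with $d\ge1$, and $\mathbb P$ is the simplex of portfolios. The returns $X_1,X_2,\dots$ are independent, with common law $\mu$ on a finite set $\mathbb X\subset(0,\infty)^{d+1}$ that spans $\mathbb R^{d+1}$. Wealth obeys $S_{t+1}=\langle p_t,X_{t+1}\rangle S_t$.

Use $p^1,\dots,p^d$ as coordinates on $\mathbb P$. The gradient $g(p,x)\in\mathbb R^d$ of $\log\langle p,x\rangle$ then has components

$$g^a(p,x)=(x^a-x^0)/\langle p,x\rangle .$$

If $\mu$ has full support, $L(p):=E\log\langle p,X\rangle$ is strongly concave on $\mathbb P$. Call $\mu$ a *market* if it has full support and the maximizer $\bar p$ of $L$ is interior. Markets form an open set of laws, and "almost every" refers to Lebesgue measure on that set. Put

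$$\Sigma:=E\,g(\bar p,X)g(\bar p,X)^\top=-L''(\bar p),\qquad |y|_\Sigma^2:=y\cdot\Sigma y .$$

Performance is measured by

$$\ell_t:=L(\bar p)-EL(p_t),\qquad R_T:=\sum_{t<T}\ell_t,\qquad \rho:=\liminf_{t\to\infty}2t\ell_t .$$

Thus $\liminf R_T/\log T\ge\rho/2$. A strategy is *efficient* in a market if $R_T/\log T\to d/2$.

A *rule with memory $m$* starts from a fixed $z_0\in\mathbb R^m$ and sets

$$z_{t+1}=z_t+\Gamma_tH_t(z_t,X_{t+1}),\qquad p_t=\phi(z_t)\in\mathbb P .\tag{2}$$

None of its ingredients depends on $\mu$. The *gains* $\Gamma_t$ are nonrandom $m\times m$ matrices with

$$\sum_t\|\Gamma_t\|^2<\infty,\qquad t\|\Gamma_t\|^2\to0 .\tag{3}$$

For decreasing step sizes the first condition, which [4] also imposes, implies the second. Data-driven scaling, as in Newton-type methods, enters through $z_t$ and $H_t$.

Call the rule *sound* in a market if the following hold.

**(I)** Almost surely $z_t$ converges to a nonrandom point $\bar z$, and $\phi(\bar z)=\bar p$.

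**(II)** On a neighborhood of $\bar z$, the map $\phi$ is $C^1$. So are the maps $H_t(\cdot,x)$ for large $t$, and they converge there uniformly, with their derivatives, to maps $H(\cdot,x)$ satisfying $EH(\bar z,X)=0$.

**(III)** Let $J:=E\,\partial_zH(\bar z,X)$ and $\Phi(t,k):=(I+\Gamma_{t-1}J)\cdots(I+\Gamma_kJ)$, with $\Phi(t,t)=I$. There are $\kappa\ge1$ and $\alpha>0$ such that

$$\|\Phi(t,k)\|\le\kappa(k/t)^\alpha\quad(1\le k\le t),\qquad\sum_{k<t}\|\Phi(t,k+1)\Gamma_k\|\le\kappa .$$

The constants may depend on the market. Condition (III) says that the linearized rule forgets old errors and turns bounded disturbances into bounded deviations. It follows from the usual hypotheses on one or two time scales [8], [11]. Recall that a matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Proposition 2.1.** (The usual stability test) *Let $\Gamma_t=\operatorname{diag}(\beta_tI,\gamma_tI)$ with positive $\beta_t,\gamma_t\to0$, $\beta_t/\gamma_t\to0$ and $\liminf t\beta_t>0$. If $J_{22}$ and $J_{11}-J_{12}J_{22}^{-1}J_{21}$ are Hurwitz, then (III) holds. The second block may be absent.*

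**Proof.** Consider $\zeta_{t+1}=\zeta_t+\Gamma_t(J\zeta_t+u_t)$ in the variables $v=\zeta^1$ and $w=\zeta^2+J_{22}^{-1}J_{21}\zeta^1$. Use Lyapunov norms for the two Hurwitz matrices. There are $0<c\le c'$ such that, for large $t$,

$$\begin{aligned}|v_{t+1}|&\le(1-2c\beta_t)|v_t|+c'\beta_t(|w_t|+|u_t|),\\ |w_{t+1}|&\le(1-2c\gamma_t)|w_t|+c'\gamma_t|u_t|+c'\beta_t|v_t| .\end{aligned}$$

Hence $N_t:=\max\{c|v_t|/c',|w_t|\}$ eventually satisfies

$$N_{t+1}\le\max_{s\in\{\beta_t,\gamma_t\}}\left[(1-cs)N_t+c's|u_t|\right].$$

Taking $u=0$ gives the first bound in (III). If all $|u_t|\le1$, then $N_t$ stays bounded, uniformly in the inputs. Choosing the signs of the inputs entry by entry gives the second bound. $\square$

Now let the investor run (1) on paper and actually hold the average of its past recommendations:

$$p_{t+1}=p_t+(q_t-p_t)/(t+1).\tag{4}$$

**Proposition 2.2.** (Two portfolios suffice) *Take $q_0$ interior and $s_t=(t+2)^{-2/3}$. Then (1) and (4) form a rule with memory $2d$ that is sound and efficient in every market.*

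**Proof.** Convergence is shown directly, using the relative entropy that [4] employs in continuous time. Put

$$W_t:=\exp\Big\{\sum_{a=0}^d\bar p^a\log(\bar p^a/q_t^a)\Big\}-1,\qquad\omega_t:=\frac{\langle\bar p-q_t,X_{t+1}\rangle}{\langle q_t,X_{t+1}\rangle}.$$

The quantities $W_t/(1+W_t)$ and $|q_t-\bar p|^2$ lie within constant factors of each other. Returns are bounded above and away from zero, so

$$W_{t+1}=W_t+(1+W_t)\left(-s_t\omega_t+O(s_t^2)\right).$$

Write $E_t$ for expectation given the past. We have $\omega_t=O(|q_t-\bar p|)$, and strong concavity makes $E_t\omega_t$ at least a positive multiple of $|q_t-\bar p|^2$. Squaring gives, for large $t$,

$$E_tW_{t+1}^2\le(1-2cs_t)W_t^2+O\big(s_t^2(W_t+W_t^2)+s_t^4\big)\le(1-cs_t)W_t^2+c's_t^3 .$$

Since $s_t^2-s_{t+1}^2=o(s_t^3)$, induction yields $EW_t^2=O(s_t^2)$. Hence $E|q_t-\bar p|^4=O(s_t^2)$. The process $W_t^2+c'\sum_{k\ge t}s_k^3$ is eventually a supermartingale, so $q_t\to\bar p$ and $p_t\to\bar p$ almost surely.

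In our coordinates (1) reads $q_{t+1}=q_t+s_tP(q_t)g(q_t,X_{t+1})$, where $P(q)=\operatorname{diag}(q)-qq^\top$. The matrix $P:=P(\bar p)$ is positive definite. The two matrices in Proposition 2.1 are $-P\Sigma$ and $-I$. Both are Hurwitz, so the rule is sound.

For efficiency, argue as in [14]. We have

$$\frac{q_{k+1}-q_k}{s_k}=-P\Sigma(q_k-\bar p)+Pg(\bar p,X_{k+1})+\xi_{k+1}+O(|q_k-\bar p|^2),$$

with martingale differences $\xi_{k+1}=O(|q_k-\bar p|)$. Sum over $k<t$. By summation by parts the left side has $L^2$ norm $O(t^{1/3})$. The last two terms contribute $O(t^{1/6})$ and $O(t^{1/3})$. Therefore

$$t(p_t-\bar p)=\Sigma^{-1}\sum_{k=1}^tg(\bar p,X_k)+O_{L^2}(t^{1/3}),$$

and $tE|p_t-\bar p|_\Sigma^2\to d$. Also

$$E|p_t-\bar p|^3\le\|p_t-\bar p\|_{L^2}\|p_t-\bar p\|_{L^4}^2=O(t^{-7/6}).$$

Taylor's formula now gives $2t\ell_t\to d$. $\square$

## 3. Limits and Responses

*What can a rule notice about the market?* Throughout this section fix a rule that is sound on an open set $\mathbb O$ of markets. Changes of law belong to

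$$\Psi:=\Big\{\psi\in\mathbb R^{\mathbb X}:\sum_x\psi(x)=0\Big\},\qquad\|\psi\|_\mu^2:=\sum_x\psi(x)^2/\mu(x).$$

At each market define

$$B\psi:=\sum_x\psi(x)H(\bar z,x),\qquad G\psi:=\sum_x\psi(x)g(\bar p,x),\qquad C:=\phi'(\bar z),$$

$$D:=-J^{-1}B,\qquad V:=D\Psi .$$

The inverse exists by (III) and the telescoping identity

$$\sum_{l=k}^{t-1}\Phi(t,l+1)\Gamma_lJ=\Phi(t,k)-I .\tag{5}$$

Note that $B$, $G$ and $C$ depend on the market only through $\bar z$. Call $\mu$ *regular* if it is a Lebesgue density point of the set of markets where $B$ has the same rank as at $\mu$.

**Proposition 3.1.** (Markets with a common limit)

*(i) The map $\mu\mapsto\bar z$ is $C^1$ on $\mathbb O$, with derivative $D$, and*

$$CD=\Sigma^{-1}G .\tag{6}$$

*In particular $\ker B\subseteq\ker G$, and almost every market in $\mathbb O$ is regular.*

*(ii) If $B\chi=0$ at $\mu$ and the segment $[\mu,\mu+\chi]$ lies in $\mathbb O$, then $\bar z$ is constant on that segment.*

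*(iii) If moreover $\mu$ is regular, then $V$ is constant on the segment too.*

**Proof.** (i) We first prove continuity. Fix $\mu$, its limit $\bar z$, and a small $\varepsilon>0$. Run the rule in a market $\mu'$ close to $\mu$. For large $t$, while $|z_t-\bar z|\le\varepsilon$, condition (II) gives

$$z_{t+1}-\bar z=(I+\Gamma_tJ)(z_t-\bar z)+\Gamma_t(u_t+\xi_{t+1}),$$

where $|u_t|\le\varepsilon/(4\kappa)$ and the $\xi_t$ are bounded martingale differences. Start at a large time $k$ and put $M_t:=\sum_{l=k}^{t-1}\Gamma_l\xi_{l+1}$, stopped on exit from the ball. Applying (III) to $z_t-\bar z-M_t$ gives, up to and including the exit time,

$$|z_t-\bar z|\le\kappa|z_k-\bar z|+\varepsilon/4+(1+\kappa\|J\|)\sup_l|M_l| .$$

For large $k$ the first term is at most $\varepsilon/4$ with positive probability under $\mu$. The same holds under $\mu'$, since the two laws have the same support. Given that event, (3) and Doob's inequality make the last term at most $\varepsilon/4$ with positive probability. Then the process never leaves the ball. Its limit is nonrandom, so $|\bar z(\mu')-\bar z|\le\varepsilon$.

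The implicit function theorem, applied to $EH(z,X)=0$, now gives the derivative $D$. Applied to $Eg(p,X)=0$, it shows that $\bar p$ has derivative $\Sigma^{-1}G$. This proves (6).

(ii) The point $\bar z(\mu)$ solves $EH(z,X)=0$ along the whole segment. The part of the segment where it is the limit is closed by continuity. It is open by local uniqueness in the implicit function theorem.

(iii) Let $\psi\in\Psi$. Regularity provides $\tau_n\downarrow0$ and markets $\mu_n=\mu+\tau_n\psi+o(\tau_n)$ whose matrices $B_n=B+O(\tau_n)$ have the rank of $B$. Their nonzero singular values stay away from zero. So the orthogonal projection $\chi_n$ of $\chi$ on $\ker B_n$ equals $\chi+O(\tau_n)$. By (ii), for large $n$,

$$\bar z(\mu_n+\chi_n)-\bar z(\mu+\chi)=\bar z(\mu_n)-\bar z(\mu).$$

Divide by $\tau_n$ and pass to a subsequence to obtain $D\psi\in V(\mu+\chi)$. Both $V(\mu)$ and $V(\mu+\chi)$ have dimension $\operatorname{rank}B$, so they coincide. The same argument applies at each point of the segment. $\square$

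Next let the law vary over time. In the linearized rule, a change of law in period $k$ affects the portfolio at time $T$ through

$$K_T(k):=C\,\Phi(T,k+1)\Gamma_kB .$$

A *perturbation* is a bounded array $\psi_{k,T}\in\Psi$, $0\le k<T$. Its *response* and *energy* are the bounded sequences

$$b_T:=\sum_{k<T}K_T(k)\psi_{k,T},\qquad e_T:=\frac1T\sum_{k<T}\|\psi_{k,T}\|_\mu^2 .$$

The next result connects these linear quantities to the loss of the actual rule. It needs no rate of convergence for the auxiliary numbers in $z_t$.

**Proposition 3.2.** (An information inequality) *Suppose $2T\ell_T\to\sigma<\infty$ along a sequence of horizons. Along a subsequence, $\sqrt T(p_T-\bar p)$ converges in law to some $Y$ with $E|Y|_\Sigma^2\le\sigma$. For every perturbation, each cluster point $(b,e)$ of $(b_T,e_T)$ along that subsequence satisfies*

$$(y\cdot b)^2\le e\,E(y\cdot Y)^2\qquad\text{for all }y\in\mathbb R^d .\tag{7}$$

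*In particular, if $\rho<\infty$ and $(b_T,e_T)\to(b,e)$, then $|b|_\Sigma^2\le\rho e$.*

**Proof.** Strong concavity gives tightness. Taylor's formula and Fatou's lemma give the bound on $Y$. The last assertion follows from (7) with $y=\Sigma b$.

To prove (7), fix $\eta\in(0,1)$ and let $n=\lceil\eta T\rceil$. Deleting the terms $k<n$ does not increase $e_T$, and by (III) it changes $b_T$ by $O(\eta^\alpha)$. We may therefore assume $\psi_{k,T}=0$ for $k<n$.

For large $T$, take independent pairs $(X_{k+1},X'_{k+1})$, $k<T$, in which $X'_{k+1}$ has law $\mu+\psi_{k,T}/\sqrt T$ and differs from $X_{k+1}$ with probability $O(T^{-1/2})$. Let the two agree for $k<n$. Let $z'_k$ and $p'_k$ be generated by the primed returns. The likelihood ratio $\Lambda_T$ of the primed to the unprimed return sequence satisfies

$$E\Lambda_T^2=\prod_{k<T}\left(1+\|\psi_{k,T}\|_\mu^2/T\right)\le\exp(e_T).\tag{8}$$

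By (I) there are radii $\varepsilon_T\to0$ such that, with probability tending to one, $z_k$ stays within $\varepsilon_T$ of $\bar z$ for $n\le k\le T$. By (8) and the Cauchy–Schwarz inequality, so does $z'_k$.

Until either process leaves this ball, $\delta_k:=\sqrt T(z'_k-z_k)$ satisfies $\delta_n=0$ and

$$\delta_{k+1}=(I+\Gamma_kJ)\delta_k+\Gamma_k(B\psi_{k,T}+u_k+\xi_{k+1}).$$

Here (II) and the coupling give, uniformly in $k$,

$$|u_k|\le o(1)(1+|\delta_k|),\qquad E_k\xi_{k+1}=0,\qquad E_k|\xi_{k+1}|^2\le c\,(|\delta_k|^2+\sqrt T).$$

After an exit, redefine $\delta_k$ by continuing this recursion with $u=\xi=0$. Let $\zeta_k$ solve the recursion with $\zeta_n=0$ and $u=\xi=0$ throughout. Then $\zeta_k$ is bounded and $C\zeta_T=b_T$. By (III) and (3),

$$\sum_{k=n}^{t-1}\|\Phi(t,k+1)\Gamma_k\|^2\le\kappa^2\max_{k\ge n}\|\Gamma_k\|=o(T^{-1/2}).$$

Use this bound for the martingale terms, and the second bound in (III) for the terms $u_k$. The finite number $\Delta:=\max_{n\le t\le T}\|\delta_t-\zeta_t\|_{L^2}$ then satisfies $\Delta\le o(1)(1+\Delta)$. So $\Delta\to0$, and

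$$\sqrt T(p'_T-p_T)-b_T\to0\quad\text{in probability}.$$

Along the horizons that produce $(b,e)$, it follows that $\sqrt T(p'_T-\bar p)$ converges in law to $Y+b$. For bounded continuous $f$, inequality (8) yields

$$|Ef(Y+b)-Ef(Y)|^2\le(\exp(e)-1)\,Ef(Y)^2 .$$

Truncations of a linear function give $(y\cdot b)^2\le(\exp(e)-1)E(y\cdot Y)^2$. Multiply the perturbation by $\tau$, divide by $\tau^2$, and let $\tau\to0$. $\square$

**Proposition 3.3.** (Efficiency fixes the response) *In every market of $\mathbb O$ we have $\rho\ge d$. Along any sequence of horizons with $2T\ell_T\to d$,*

$$\sum_{k<T}\left\|K_T(k)-\Sigma^{-1}G/T\right\|\to0 .\tag{9}$$

**Proof.** For $y\in\mathbb R^d$ put $\psi^y(x):=\mu(x)\,y\cdot g(\bar p,x)$. Then $G\psi^y=\Sigma y$, so $G$ is onto. Let $|y|_\Sigma=1$. By (5) and (6), the constant perturbation $\psi^y$ has limiting response $y$ and energy one. So (7) gives $E(y\cdot\Sigma Y)^2\ge1$. Summing over a $\Sigma$-orthonormal basis proves $\rho\ge d$.

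If $2T\ell_T\to d$, all these inequalities are equalities. Take any perturbation and any cluster point $(b,e,h)$ of

$$\Big(b_T,\ e_T,\ \frac1T\sum_{k<T}G\psi_{k,T}\Big)$$

along the given horizons. Applying (7) to $\psi^y+\tau\psi_{k,T}$ gives

$$(1+\tau\,y\cdot\Sigma b)^2\le1+2\tau\,y\cdot h+\tau^2e\qquad\text{for all real }\tau .$$

Hence $\Sigma b=h$. Thus $\sum_k[K_T(k)-\Sigma^{-1}G/T]\psi_{k,T}\to0$ for every perturbation. Choosing signs entry by entry proves (9). $\square$

Say that the gains have *fixed time scales* if $\Gamma_t$ is invertible for large $t$ and

$$(t\Gamma_t)^{-1}\to Q\quad\text{for some matrix }Q .$$

This holds, for example, when each coordinate has its own step size $c_it^{-\gamma_i}$, with $c_i>0$ and $\frac12<\gamma_i\le1$. It holds for the rule in Proposition 2.2.

**Proposition 3.4.** (Responses under fixed time scales) *Suppose the gains have fixed time scales. In every market of $\mathbb O$:*

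*(i) If $Qv=0$ and $Jv$ lies in the range of $Q$, then $v=0$.*

*(ii) If $\rho<\infty$, $v\in V$ and $Qv=0$, then $Cv=0$.*

*(iii) If $\rho<\infty$ and $v=D\psi$, then $|CJ^{-1}Qv|_\Sigma^2\le2\rho\|\psi\|_\mu^2$.*

**Proof.** For fixed $\lambda>0$ and $k\to\infty$,

$$(k+1)^\lambda I=(I+\Gamma_kJ)k^\lambda+\Gamma_kk^\lambda\left[\lambda Q-J+o(1)\right].$$

Solve this recursion up to time $T$, divide by $T^\lambda$, and use (III). It follows that $\lambda Q-J$ is invertible and

$$\sum_{k<T}(k/T)^\lambda\,\Phi(T,k+1)\Gamma_k\to M_\lambda:=(\lambda Q-J)^{-1},\qquad\|M_\lambda\|\le\kappa .$$

By (5), this also holds for $\lambda=0$.

(i) If $Qv=0$ and $Jv=Qw$, then $(\lambda Q-J)(w+\lambda v)=-Jw$. So $w+\lambda v$ stays bounded as $\lambda\to\infty$, which forces $v=0$.

(ii) Write $v=D\psi$. Then $M_\lambda B\psi=v$. The perturbation $(k/T)^\lambda\psi$ therefore has limiting response $Cv$ and limiting energy $\|\psi\|_\mu^2/(1+2\lambda)$. Apply Proposition 3.2 and let $\lambda\to\infty$.

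(iii) The perturbation $\lambda^{-1}[(k/T)^\lambda-1]\psi$ has limiting response and energy

$$\lambda^{-1}C(M_\lambda-M_0)B\psi=-CM_\lambda Qv\qquad\text{and}\qquad\frac{2\|\psi\|_\mu^2}{(1+\lambda)(1+2\lambda)} .$$

Apply Proposition 3.2 and let $\lambda\downarrow0$. $\square$

## 4. Lower Bounds on Memory

A rule needs $d$ directions to record its position and $d$ directions to receive news. If $m<2d$, some piece of news must be entered as a change of position. The right rate of exchange between the two involves the unknown $\Sigma$. The rule may spend memory on estimating that rate, but the next proof shows that this also takes $2d$ numbers in all.

Call $\mathbb X$ *rich* if no nonzero quadratic form on $\mathbb R^{d+1}$ vanishes on it. A generic set of at least $(d+1)(d+2)/2$ return vectors is rich.

**Theorem 4.1.** (Efficiency needs $2d$ numbers) *Let $\mathbb X$ be rich, and let a rule with memory $m$ be sound on an open set $\mathbb O$ of markets. Suppose that either*

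*(a) $m<2d$, or*

*(b) $\sup_tt\|\Gamma_t\|<\infty$ and $m<d+d(d+1)/2$.*

*Then $\limsup_TR_T/\log T>d/2$ in almost every market of $\mathbb O$.*

**Proof.** We may take $\mathbb O$ to be a ball. By Proposition 3.3, the rule is efficient wherever the conclusion fails. Suppose this happens on a set of positive measure. For some $r$, there is then a Borel set $\mathbb S$ of positive measure consisting of regular, efficient markets with $\operatorname{rank}B=r$.

*Step 1: efficient markets with a common limit.* Near a density point of $\mathbb S$ that belongs to $\mathbb S$, choose $r$ components of $\bar z$ with independent derivatives. Complete them to a $C^1$ chart. By Fubini's theorem, some level set of these components meets $\mathbb S$ in positive relative measure. Let $\mu\in\mathbb S$ be a density point within that level set.

By Proposition 3.1(ii), the level set contains a neighborhood of $\mu$ in $\mu+\ker B$. The dimensions are equal, so the two coincide near $\mu$. Hence there are finitely many efficient markets $\mu_j$, including $\mu$, whose differences span $\ker B$. By Proposition 3.1 they share $\bar z$, $B$, $C$, $G$ and $V$. Write $\Sigma_j$ for their curvature matrices.

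Adding their regrets shows that $\liminf_T\sum_j(2T\ell_T(\mu_j)-d)\le0$. Each summand has nonnegative lower limit. So along one common sequence of horizons all summands tend to zero, and (9) holds in all these markets. Limits below are taken along that sequence.

*Step 2: independence.* With $g=g(\bar p,\cdot)$, the functions

$$1,\qquad g^a,\qquad g^ag^{a'}\quad(1\le a\le a'\le d)\tag{10}$$

are linearly independent on $\mathbb X$. Indeed, multiplication by $\langle\bar p,x\rangle^2$ turns them into a basis of the quadratic forms in $x$.

*Step 3: case (a).* At $\mu$, choose a $d$-dimensional subspace $\Psi_1\subseteq\Psi$ on which $G$ is injective. By (6), $V_1:=D\Psi_1$ has dimension $d$, and $C$ is injective on it. Since $m<2d$, for each $k\ge1$ there is a unit vector $(v_k,\psi_k)\in V_1\times\Psi_1$ with

$$k\Gamma_kB\psi_k=v_k .\tag{11}$$

This equation is the same in all the markets $\mu_j$.

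Work in one of them. Each $v\in V$ can be written $v=D\psi$ with $|\psi|=O(|v|)$, and then $Jv=-B\psi$. By (5), (9) and (6),

$$C\Phi(T,k+1)v=Cv-\sum_{l=k+1}^{T-1}K_T(l)\psi=\frac kT\,Cv+o(1),$$

uniformly for $k<T$ and $|v|\le1$. With (11), this gives $K_T(k)\psi_k=(Cv_k+o(1))/T$ for $T/2\le k<T$. Comparing with (9) and summing over the markets yields

$$\frac1T\sum_{T/2\le k<T}\ \sum_j\left|Cv_k-\Sigma_j^{-1}G\psi_k\right|\to0 .$$

By compactness, some unit vector $(v,\psi)\in V_1\times\Psi_1$ satisfies $\Sigma_jCv=G\psi$ for all $j$. Here $y:=Cv$ is nonzero, because otherwise $v$ and $\psi$ would both vanish.

Thus $\Sigma_jy$ does not depend on $j$. Every $\chi\in\ker B$ therefore satisfies

$$\sum_x\chi(x)\,g=0,\qquad\sum_x\chi(x)\,(y\cdot g)\,g=0 .$$

By Step 2 these are $2d$ independent linear conditions on $\Psi$. So $2d\le\operatorname{rank}B\le m$, a contradiction.

*Step 4: case (b).* For small $\eta$ and $(1-\eta)T\le k<T$, the bound on the gains gives $K_T(k)=C\Gamma_kB+O(\eta/T)$. The first term is common to all the markets. Summing over these $k$ and using (9) gives

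$$\eta\,(\Sigma_j^{-1}-\Sigma_{j'}^{-1})G=O(\eta^2).$$

Hence the $\Sigma_j$ coincide, and $\ker B$ annihilates all the functions (10). So $m\ge\operatorname{rank}B\ge d+d(d+1)/2$, again a contradiction. $\square$

Case (b) shows what the fast time scale in Proposition 2.2 saves. With gains of order $1/t$ alone, efficiency needs as much memory as a portfolio together with a full covariance matrix.

Theorem 4.1 does not say how large the extra loss is. *Could $2d-1$ numbers at least come within a constant factor of the best coefficient?* Under fixed time scales they cannot. Let asset $0$ be cash, and let at most one risky asset move in each period:

$$\mathbb X_*:=\{\mathbf 1\}\cup\{x_a^+,x_a^-:a=1,\dots,d\},\qquad x_a^\pm:=\mathbf 1\pm\tfrac12\mathbf e_a .$$

Here $\mathbf 1$ is the vector of ones and $\mathbf e_a$ is a coordinate vector. On $\mathbb X_*$ the function $g^a$ is positive at $x_a^+$, negative at $x_a^-$, and zero elsewhere. In particular, $\Sigma$ is diagonal.

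**Theorem 4.2.** (One missing number costs an unbounded factor) *Let a rule have memory $m<2d$ and fixed time scales, and let it be sound in every market on $\mathbb X_*$. For almost every market $\mu_1$ there are a law $\mu_0$ and a constant $c>0$ with the following property. The laws*

$$\mu_\theta:=(1-\theta)\mu_0+\theta\mu_1,\qquad0<\theta\le1,$$

*are markets with one and the same log-optimal portfolio, and in $\mu_\theta$*

$$\liminf_{T\to\infty}R_T/\log T\ge c/\theta .$$

**Proof.** Let $\mu_1$ be regular and put $r:=\operatorname{rank}B=\dim V$. We construct two subspaces of $\mathbb R^m$ whose dimensions add up to at least $2d$. On the first, the long-run response of the portfolio is controlled by $\rho$. On the second, it must grow as $\theta\downarrow0$.

*Step 1: the segment.* The probability vectors in $\mu_1+\ker B$ form a polytope. Since $\mu_1(\mathbf 1)>0$, some vertex $\mu_0$ has $\mu_0(\mathbf 1)>0$.

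Because $\ker B\subseteq\ker G$, the function $g(\bar p,\cdot)$ has mean zero under every $\mu_\theta$, including $\mu_0$. So for $\theta>0$ the law $\mu_\theta$ is a market with optimum $\bar p$. Moreover, $\mu_0$ charges $x_a^+$ exactly when it charges $x_a^-$. Let $A\subseteq\{1,\dots,d\}$ be the set of such assets, and put $i:=|A|$.

Let $\Psi_A$ consist of the elements of $\Psi$ carried by the $2i+1$ points in the support of $\mu_0$. Since $\mu_0$ is a vertex, $B$ is injective on $\Psi_A$. Thus

$$\dim B\Psi_A=2i ,$$

and $m<2d$ forces $i<d$.

By Proposition 3.1, the markets $\mu_\theta$ share $\bar z$, $B$, $C$, $G$ and $V$. Their matrices $J_\theta$ and $\Sigma_\theta$ are affine in $\theta$, and we extend them to $\theta=0$.

*Step 2: displacements of bounded energy.* We have $J_\theta V=B\Psi$ for $\theta>0$, hence $J_0V\subseteq B\Psi$. Given $v\in V$, choose $\psi_0,\psi_1\in\Psi$ with $-J_0v=B\psi_0$ and $-J_1v=B\psi_1$. Put $\psi_\theta:=(1-\theta)\psi_0+\theta\psi_1$. Then (6) gives, for $\theta>0$,

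$$v=D_\theta\psi_\theta,\qquad G\psi_\theta=\Sigma_\theta Cv .\tag{12}$$

Letting $\theta\downarrow0$ shows that $G\psi_0=\Sigma_0Cv$ lies in the coordinate subspace $\mathbb R^A$. So $J_0$ maps $V$ into

$$U:=B\{\psi\in\Psi:G\psi\in\mathbb R^A\}.$$

Since $G$ is onto and $\ker B\subseteq\ker G$, the space $U$ has dimension $r-(d-i)$. It contains $B\Psi_A$, with codimension $r-d-i$. Therefore

$$V':=\{v\in V:J_0v\in B\Psi_A\}\quad\text{has}\quad\dim V'\ge r-(r-d-i)=d+i .$$

For $v\in V'$ we may take $\psi_0\in\Psi_A$, and then

$$\sup_{0<\theta\le1}\|\psi_\theta\|_{\mu_\theta}<\infty .\tag{13}$$

Indeed, $\mu_\theta$ is bounded below on the support of $\mu_0$. Off that support, $\psi_\theta^2/\mu_\theta=\theta\psi_1^2/\mu_1$.

*Step 3: the first subspace.* Put $N:=V'\cap\ker Q$. If $C$ does not vanish on $N$, Proposition 3.4(ii) gives $\rho(\mu_\theta)=\infty$ for all $\theta>0$, and we are done. So assume $CN=\{0\}$, and set

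$$\mathcal W:=QV'+J_1N .$$

The sum is direct by Proposition 3.4(i), and $J_1$ is injective. Hence $\dim\mathcal W=\dim V'\ge d+i$.

For $w\in N$, equation (12) at $\theta=1$ gives $J_1w=-B\chi$ for some $\chi$ with $G\chi=\Sigma_1Cw=0$. By (6),

$$CJ_\theta^{-1}J_1w=\Sigma_\theta^{-1}G\chi=0\qquad(w\in N,\ \theta>0).\tag{14}$$

*Step 4: the second subspace.* Let $\Psi'$ be spanned by the differences of point masses $\delta_{x_a^+}-\delta_{x_a^-}$ for risky assets $a\notin A$. The map $G$ sends $\Psi'$ bijectively onto the coordinate subspace complementary to $\mathbb R^A$. So $B$ is injective on $\Psi'$, and $\dim B\Psi'=d-i$.

Now $(d+i)+(d-i)>m$, so $\mathcal W$ and $B\Psi'$ share a nonzero vector. That is,

$$B\psi=Qv+J_1w\qquad\text{for some }\ 0\ne\psi\in\Psi',\quad v\in V',\quad w\in N .$$

These vectors do not depend on $\theta$. Apply $CJ_\theta^{-1}$ and use (6) and (14):

$$-\Sigma_\theta^{-1}G\psi=CJ_\theta^{-1}Qv .$$

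The nonzero vector $G\psi$ is supported off $A$, where the diagonal entries of $\Sigma_\theta$ are $\theta$ times those of $\Sigma_1$. Whenever $\rho(\mu_\theta)<\infty$, Proposition 3.4(iii) therefore gives

$$\frac1\theta\,G\psi\cdot\Sigma_1^{-1}G\psi=\left|\Sigma_\theta^{-1}G\psi\right|_{\Sigma_\theta}^2\le2\rho(\mu_\theta)\,\|\psi_\theta\|_{\mu_\theta}^2 ,$$

where $\psi_\theta$ is the family attached to $v$ in Step 2. By (13), $\rho(\mu_\theta)\ge2c/\theta$ for some $c>0$. $\square$

Along the same segment, the averaged rule of Proposition 2.2 has $R_T/\log T\to d/2$ for every $\theta>0$.

## 5. Concluding Remarks

Among sound rules, one stored portfolio suffices to find the log-optimal policy. Learning it efficiently throughout the markets considered here takes the memory of two. The second portfolio need only be a running average, so the investor still computes no covariances and no projections.

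Log-optimal investment is a special case of smooth, strongly concave stochastic optimization. The lower bounds therefore apply to general-purpose schemes of the form (2) that are sound on these problems. No such scheme can match the efficiency of Polyak–Ruppert averaging across them with a smaller state.

The theorems do not cover rules with random limits, nonvanishing gains, or rest points that violate (II) or (III). For gains without fixed time scales, Theorem 4.1 gives a strict loss but no uniform size for it. Whether that loss must also be unbounded, on a sufficiently large set of returns, is left open.
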